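\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Q{{\mathbb{Q}}}
\def\D{{\mathcal{D}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Lower bounds for Pontryagin principles]{Nonelementary lower bounds for Pontryagin principles in infinite horizon and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For systems governed by difference inequations, the infinite-horizon Pontryagin principle of Blot and Ngo is an infinite list of linear conditions. We study how far this list can be shortened when the differentials along the process are rational and, up to a discount factor, stationary from time $1$ on. The horizon at which a nonoptimal process is first detected can be a tower of exponentials whose height is proportional to the state dimension. Moreover, the exact verification of the principle, or of any stronger necessary condition of optimality, is {\sc Tower}-hard. Both lower bounds hold with linear dynamics, a concave quadratic criterion, and a triangular state matrix with eigenvalues $2$ and $4$. When the state matrix is invertible and has real eigenvalues we prove upper bounds of the same type, and the verification of the principle is then {\sc Tower}-complete.
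\end{abstract}
\maketitle

\section{Introduction}
This paper measures how far the weak Pontryagin principle of Blot and Ngo \cite{BN} for difference inequations can be improved into a finite test. We begin with the problems to which this principle applies.
\vskip2mm
For each $t \in \N = \{0,1,\dots\}$ we are given an open set $X_t \subset \R^n$, a set $U_t \subset \R^d$, and mappings $f_t : X_t \times U_t \to X_{t+1}$ and $\phi_t : X_t \times U_t \to \R$. Two kinds of dynamics are considered in \cite{BN}, vectors being compared coordinate by coordinate.
\begin{itemize}
\item[(Di)] $x_{t+1} \leq f_t(x_t,u_t)$.
\item[(De)] $x_{t+1} = f_t(x_t,u_t)$.
\end{itemize}
A process $(\underline{x},\underline{u})$, with $x_t \in X_t$ and $u_t \in U_t$, is admissible when it obeys (Di) and starts from a given point $x_0 = \sigma$. We write $J_h := \sum_{t=0}^h \phi_t(x_t,u_t)$, and $\hat{J}_h$ for the same sum along a given admissible process $(\underline{\hat{x}},\underline{\hat{u}})$. The latter process solves
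\begin{itemize}
\item[$(P^1_i)$] when $\hat{J}_h$ converges in $\R$, and $\lim \hat{J}_h \geq \lim J_h$ for every admissible process along which $J_h$ converges in $\R$;
\item[$(P^2_i)$] when $\limsup (\hat{J}_h - J_h) \geq 0$ for every admissible process;
\item[$(P^3_i)$] when $\liminf (\hat{J}_h - J_h) \geq 0$ for every admissible process;
\item[$(F^h_i)$] when it maximizes $J_h$ subject to (Di) for $t \leq h$, to $x_0 = \sigma$ and to $x_{h+1} = \hat{x}_{h+1}$.
\end{itemize}

Following the method of \cite{BCh}, the principle of \cite{BN} is obtained by letting $h \to +\infty$ in the multiplier rule of $(F^h_i)$. A process which violates the principle does so at some finite horizon, but the compactness argument does not say at which one. We ask for a bound in the case where the differentials along the process are rational and, up to a discount factor, do not depend on $t \geq 1$. Such stationarity occurs, for instance, when an autonomous system reaches a steady state in one step. For (De), with interior controls and an invertible state matrix, the horizon $n+1$ is sufficient and the principle can be verified in polynomial time (Proposition \ref{pr51}). For (Di) the adjoint variables must in addition be nonnegative, and this changes the answer completely.
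\vskip1mm
The paper is arranged as follows. Section 2 fixes the notation and recalls two known theorems.

In Section 3 we construct linear-quadratic problems of dimension $6k+6$, with integer coefficients between $-8$ and $8$, in which a process violates the principle although it solves $(F^h_i)$ for all $h$ up to a tower of $k$ exponentials (Theorem \ref{th32}).

In Section 4 we show that this obstacle is not due to the method of truncation. A computation whose length is a tower of $k$ exponentials can be encoded in the Pontryagin conditions of a linear-quadratic problem of dimension $O(k)$ (Theorem \ref{th45}). Hence no necessary condition of optimality which is at least as strong as the principle can be verified exactly in a time bounded by a fixed number of exponentials (Corollary \ref{co46}). This lower bound does not depend on any conjecture.

In Section 5 we prove that a horizon given by $n+2$ iterated exponentials of a polynomial in the size of the data is sufficient when the state matrix is invertible and has real eigenvalues (Theorem \ref{th53}). For this class, which contains our examples, the heights of the towers in Sections 3 and 4 are therefore optimal up to a constant factor. We prove no upper bound for nonreal eigenvalues.
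\vskip1mm
Later Pontryagin principles, such as those of \cite{AKV, BB, DH}, enlarge the framework or give more information on the adjoint variables under other assumptions. We do not know of a lower bound of the present kind in this literature. The closest results concern linear dynamical systems. Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell \cite{FOPSW} prove that reachability in linear control systems is undecidable for certain nonconvex control sets. For convex polytopes they prove that it is decidable under additional assumptions, notably on the spectrum, and that in general it is as hard as the Positivity Problem for linear recurrences (see \cite{OW}). The latter reduction is not known to give an unconditional superpolynomial lower bound. Our problem is convex and its hard instances belong to a decidable class. By (\ref{eq51}) it is a termination problem for a linear loop whose initial vector is confined to a subspace; without such a restriction, termination was decided by Tiwari \cite{Ti} by means of eigenvectors.

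The idea of evaluating an arithmetic circuit by a convex program together with its dual is due to Tarasov and Vyalyi \cite{TV}, who used semidefinite programs for the field operations. Here we obtain integer division and exponentiation from the signs of a linear recurrence, and we make circuits with these gates accessible to duality (Lemmas \ref{le41}--\ref{le44}).

\section{Notation and Recall}
Elements of $\R^{n*}$ are written as rows. A \emph{datum} of dimension $n$ is a list $\D = (A,B,B_0,a,b,b_0,\beta)$ with rational entries, where $A$ is an invertible $n \times n$ matrix, $B$ and $B_0$ are $n \times d$ matrices, $a \in \R^{n*}$, $b, b_0 \in \R^{d*}$ and $\beta > 0$. Its \emph{size} $L \geq 2$ is the length of its binary description.

We say that a process $(\underline{\hat{x}},\underline{\hat{u}})$ has the datum $\D$ when, for all $t$, we have $\hat{u}_t \in {\rm int}\, U_t$ and $\hat{x}_{t+1} = f_t(\hat{x}_t,\hat{u}_t)$, the mappings $f_t$ and $\phi_t$ are G\^ateaux differentiable at $(\hat{x}_t,\hat{u}_t)$, and their partial differentials at this point satisfy
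\[
\begin{array}{l}
D_{G,1} f_0 \mbox{ is invertible}, \quad D_{G,2} f_0 = B_0, \quad D_{G,2} \phi_0 = b_0,\\[1mm]
D_{G,1} f_t = A, \quad D_{G,2} f_t = B, \quad D_{G,1} \phi_t = \beta^t a, \quad D_{G,2} \phi_t = \beta^t b \qquad (t \geq 1).
\end{array}
\]
For $h \in \N \cup \{\infty\}$, the condition $(C_h)$ asks for a real number $\lambda_0$ and rows $p_{t+1} \in \R^{n*}$, indexed by the integers $0 \leq t \leq h$, with the following properties.
\begin{itemize}
\item[(NN)] $(\lambda_0,p_1) \neq (0,0)$.
\item[(Si)] $\lambda_0 \geq 0$, and $p_{t+1} \geq 0$ for $0 \leq t \leq h$.
\item[(AE)] $p_t = p_{t+1} A + \lambda_0 \beta^t a$ for $1 \leq t \leq h$.
\item[(WM)] $p_1 B_0 + \lambda_0 b_0 = 0$, and $p_{t+1} B + \lambda_0 \beta^t b = 0$ for $1 \leq t \leq h$.
\end{itemize}
For finite $h$ this is the multiplier rule of $(F^h_i)$. In our setting Theorem 3.1 of \cite{BN} reads as follows.

\begin{theorem}\label{th21}
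If a process with datum $\D$ solves $(P^j_i)$ for some $j \in \{1,2,3\}$, then $(C_\infty)$ holds.
\end{theorem}

Since $A$ is invertible, $(\lambda_0,p_1)$ determines all the $p_t$. The unit vectors $(\lambda_0,p_1)$ allowed by $(C_h)$ form a nonincreasing sequence of compact sets. So, when $(C_\infty)$ fails, there is a least finite $h$ for which $(C_h)$ fails. We call it the \emph{critical horizon} of $\D$.
\vskip1mm
Our lower bounds use only the following \emph{model problems}: $X_t = \R^n$, $U_t = \R^d$, $\sigma = 0$, and
\begin{equation}\label{eq21}
\left.
\begin{array}{lll}
f_0(x,u) = Ax + B_0 u, & \phi_0(x,u) = b_0 u, & \\
f_t(x,u) = Ax, & \phi_t(x,u) = - \Vert x \Vert^2 & (t \geq 1).
\end{array}
\right\}
\end{equation}
Here the norm is Euclidean, the entries of $A$, $B_0$, $b_0$ are integers, and $A$ is triangular with diagonal entries in $\{2,4\}$. The process under examination is always the null process, whose datum is $(A,0,B_0,0,0,b_0,1)$.
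\vskip1mm
We set $\exp_0(x) := x$ and $\exp_{k+1}(x) := 2^{\exp_k(x)}$. A function $\N^r \to \N$ is \emph{elementary}, in the sense of Kalm\'ar, when for some fixed $k$ it can be computed in time $\exp_k(L)$ on inputs of length $L$ (see \cite[Chapter 12]{Cu}). The class $k$-{\sc Exptime} consists of the decision problems solvable in time $\exp_k(P(L))$ with $P$ a polynomial; hardness for it refers to polynomial-time many-one reductions. The class {\sc Tower} consists of those solvable in time $\exp_{g(L)}(1)$ with $g$ elementary; hardness for it refers to elementary many-one reductions \cite{Sc}. We need the following theorem of Mazzanti \cite{Maz}; see also Marchenkov \cite{Mar}.

\begin{theorem}\label{th22}
Every elementary function is a composition of projections, of the constant $1$, and of the functions $x+y$, $\max(x-y,0)$, $xy$, $\lfloor x/y \rfloor$ and $2^x$ on $\N$, where $\lfloor x/0 \rfloor := 0$.
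\end{theorem}

\section{Lower bounds on the horizon}
Let $\Omega$ be the list of the five sequences $1$, $t$, $t^2$, $2^t$, $t2^t$. An \emph{exponential system} with $r$ unknowns $z = (z_0,\dots,z_{r-1})$ and $s$ rows is a family
\[
g_j(t,z) = \sum_{\omega \in \Omega} \omega(t)\, \ell_{j,\omega}(z), \qquad 1 \leq j \leq s,
\]
where the $\ell_{j,\omega}$ are linear forms with integer coefficients. For $h \in \N \cup \{\infty\}$, an \emph{$h$-solution} is a nonzero $z \in \R^r_+$ such that $g_j(t,z) \geq 0$ for all $j$ and all integers $0 \leq t \leq h$.

\begin{lemma}\label{le31}
Consider an exponential system with $r$ unknowns and $s$ rows, whose coefficients are bounded in absolute value by $H \geq 1$. One can compute in polynomial time a model problem, with $n = 5r+s$, $d \leq n$ and entries bounded in absolute value by $8H$, for which the following assertions hold.
\begin{itemize}
\item[(a)] For $h \in \N \cup \{\infty\}$, $(C_h)$ holds if and only if there is an $h$-solution $z$, and one can then take $\lambda_0 = z_0$.
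\item[(b)] If $h$ is finite and there is an $h$-solution with $z_0 > 0$, then the null process solves $(F^h_i)$.
\item[(c)] If there is an $\infty$-solution with $z_0 > 0$, then the null process solves $(P^1_i)$, $(P^2_i)$ and $(P^3_i)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi(t,z) \in \R^{n*}$ be the row which lists, for each $i$, the five numbers $\omega(t) z_i$, and then the $s$ numbers $g_j(t,z)$. With $\tau := t+1$ we have
\[
4t = 4\tau - 4, \quad 4t^2 = 4\tau^2 - 8\tau + 4, \quad 4 \cdot 2^t = 2 \cdot 2^\tau, \quad 4t2^t = 2\tau 2^\tau - 2 \cdot 2^\tau,
\]
and
\[
4 g_j(t,z) = 4 g_j(\tau,z) + \sum_{\omega \in \Omega} 4(\omega(t) - \omega(\tau))\, \ell_{j,\omega}(z).
\]
The last sum is an integer combination of the $\omega(\tau) z_i$, with coefficients bounded by $8H$. Thus each coordinate of $4\pi(t,z)$ is $2$ or $4$ times the same coordinate of $\pi(t+1,z)$, plus an integer combination of earlier coordinates of $\pi(t+1,z)$. This defines a triangular matrix $A$ such that
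\begin{equation}\label{eq31}
4\pi(t,z) = \pi(t+1,z) A \quad \mbox{for all } t \mbox{ and } z.
\end{equation}
Among the coordinates of $(z_0,\pi(0,z))$ we select the $r$ coordinates $1 \cdot z_i$ of $\pi(0,z)$. The $d := n+1-r$ other ones are integer linear forms in these, with coefficients bounded by $2H$. Writing these $d$ relations as columns, we obtain $B_0$ and $b_0$ such that
\[
p_1 B_0 + \lambda_0 b_0 = 0 \iff (\lambda_0,p_1) = (z_0,\pi(0,z)) \mbox{ for some } z \in \R^r.
\]
For such a pair, (\ref{eq31}) shows that (AE) means $p_{t+1} = 4^{-t} \pi(t,z)$ for $0 \leq t \leq h$. The sequences of $\Omega$ are nonnegative, so (NN) and (Si) say exactly that $z$ is an $h$-solution. This proves (a).

Now take an $h$-solution with $z_0 = 1$, and a process which obeys (Di) with $x_0 = 0$. Since the adjoint variables are nonnegative, $p_1 x_1 \leq p_1 B_0 u_0 = - b_0 u_0$, and $p_{t+1} x_{t+1} \leq p_{t+1} A x_t = p_t x_t$ for $1 \leq t \leq h$. Therefore
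\begin{equation}\label{eq32}
b_0 u_0 \leq - p_{t+1} x_{t+1} \quad \mbox{for } 0 \leq t \leq h.
\end{equation}
If $h$ is finite and $x_{h+1} = 0$, we obtain $J_h \leq b_0 u_0 \leq 0$, which proves (b).

Let $h = \infty$. The sequence $p_{t+1} = 4^{-t}\pi(t,z)$ is bounded. If $b_0 u_0 > 0$, then (\ref{eq32}) keeps $\Vert x_{t+1} \Vert$ away from $0$, and the partial sums of the criterion tend to $-\infty$. If $b_0 u_0 \leq 0$, all these sums are nonpositive. In both cases their upper limit is at most $0$, which proves (c).
\end{proof}

\begin{theorem}\label{th32}
For every $k \in \N$ there is a model problem with $n = 6k+6$, $d \leq n$ and entries in $\{-8,\dots,8\}$ which has the following properties.
\begin{itemize}
\item[(i)] For all $h \leq \exp_k(1)$, the null process solves $(F^h_i)$, and $(C_h)$ holds with $\lambda_0 = 1$.
\item[(ii)] $(C_\infty)$ fails, and so the null process solves none of the $(P^j_i)$.
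\end{itemize}
In particular the critical horizon is finite and larger than $\exp_k(1)$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{le31}, with $H = 1$, to the unknowns $z_0,\dots,z_k$ and the rows
\[
g_i(t,z) := 2^t z_{i+1} - t z_i + z_0 \quad (0 \leq i < k), \qquad g_k(t,z) := - t z_k + z_0.
\]
Suppose that $z \geq 0$ makes all the rows nonnegative for all $t$. Letting $t \to +\infty$ in $g_k$ gives $z_k = 0$. Then $g_{k-1}$ gives $z_{k-1} = 0$, and so on down to $z_0 = 0$. Hence there is no $\infty$-solution, and (ii) follows from Lemma \ref{le31} (a) and Theorem \ref{th21}.

Set $T_i := \exp_i(1)$ and $z_i := 1/T_i$, so that $z_0 = 1$. For $i < k$ we have
\[
g_i(t,z) = 2^{t - T_i} - \frac{t - T_i}{T_i}.
\]
This is positive for $t \leq T_i$, and also for $t > T_i$ since $2^y > y$ and $T_i \geq 1$. Finally $g_k(t,z) = 1 - t/T_k \geq 0$ for $t \leq T_k$. So $z$ is a $T_k$-solution, and (i) follows from Lemma \ref{le31} (a) and (b).
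\end{proof}

\section{Lower bounds for arbitrary tests}
The problems of Theorem \ref{th32} can be settled by a short argument, in spite of their critical horizon. We now construct problems for which no shortcut exists. They are built from two convex sequences $\psi_1$ and $\psi_2$. For $\epsilon \in \{1,2\}$ we extend $\psi_\epsilon$ to $\R_+$ by affine interpolation, and we write $\psi_\epsilon(x) = \alpha_\epsilon(t) x - \gamma_\epsilon(t)$ on $[t,t+1]$. The sequences are given, for $t \in \N$, by
\[
\begin{array}{lll}
\psi_1(t) = t(t-1)/2, \quad & \alpha_1(t) = t, \quad & \gamma_1(t) = t(t+1)/2,\\[1mm]
\psi_2(t) = 2^t - 1, & \alpha_2(t) = 2^t, & \gamma_2(t) = (t-1)2^t + 1.
\end{array}
\]
Note that $0 \leq \alpha_\epsilon(t) \leq 2^t$ and $0 \leq \gamma_\epsilon(t) \leq t2^t$. For $v \geq 0$ and $w > 0$ we set $G_\epsilon(v,w) := w\, \psi_\epsilon(v/w)$. We also introduce the cones
\[
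\begin{array}{l}
K_\epsilon := \{ (y,v,w) \in \R^3_+ : y \geq \alpha_\epsilon(t) v - \gamma_\epsilon(t) w \mbox{ for all } t \in \N \},\\[1mm]
K'_\epsilon := \{ (\eta,\theta,\rho) \in \R^3_+ : \eta\, \psi_\epsilon(t) - \theta t + \rho \geq 0 \mbox{ for all } t \in \N \}.
\end{array}
\]

\begin{lemma}\label{le41}
The following assertions hold for $\epsilon \in \{1,2\}$.
\begin{itemize}
\item[(a)] $G_\epsilon(v,w) = \max_{t \in \N} (\alpha_\epsilon(t) v - \gamma_\epsilon(t) w)$, and $t = \lfloor v/w \rfloor$ attains the maximum. In particular $G_\epsilon(v,w) \in \N$ when $v \geq 0$ and $w \geq 1$ are integers.
\item[(b)] $(1,\alpha_\epsilon(t),\gamma_\epsilon(t)) \in K'_\epsilon$ for all $t \in \N$.
\item[(c)] If $(y,v,w) \in K_\epsilon$ and $(\eta,\theta,\rho) \in K'_\epsilon$, then $\eta y - \theta v + \rho w \geq 0$.
\end{itemize}
\end{lemma}
\begin{proof}
The slopes $\alpha_\epsilon(t)$ increase, so the nonnegative function $\psi_\epsilon$ is the maximum of its affine pieces. This gives (a) and (b).

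In (c), if $w = 0$ then $v = 0$, since $\alpha_\epsilon(t) \to +\infty$, and the inequality reduces to $\eta y \geq 0$. Let $w > 0$. The function $x \mapsto \eta\, \psi_\epsilon(x) - \theta x + \rho$ is nonnegative on $\N$ and affine between consecutive integers, so it is nonnegative at $x = v/w$. We multiply by $w$ and use $y \geq G_\epsilon(v,w)$.
\end{proof}

A \emph{circuit} of length $m \geq 1$ is a list of gates $(\epsilon(j),v_j,w_j)$, $1 \leq j \leq m$, where $\epsilon(j) \in \{1,2\}$ and $v_j$, $w_j$ are integer linear forms in $z_0,\dots,z_{j-1}$. Its \emph{value} $z^* \in \N^{m+1}$ is defined by
\[
z^*_0 := 1, \qquad z^*_j := G_{\epsilon(j)}(v_j(z^*),w_j(z^*)).
\]
It is part of the definition that $v_j(z^*) \geq 0$ and $w_j(z^*) \geq 1$ at each step. An integer linear form $o$ \emph{represents} the number $o(z^*)$.

\begin{lemma}\label{le42}
For each elementary function $\Phi : \N^r \to \N$ there is a constant $c_\Phi$ with the following property. If the forms $o_1,\dots,o_r$ represent $x_1,\dots,x_r \in \N$ in a circuit, then one can append $c_\Phi$ gates so that a form $o$ represents $\Phi(x_1,\dots,x_r)$. The form $o$ and the forms of the new gates are integer combinations of $o_1,\dots,o_r$, of $z_0$ and of the new variables. The coefficients of these combinations and the types of the new gates depend only on $\Phi$.
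\end{lemma}
\begin{proof}
The property is preserved by composition, so it suffices to treat the functions of Theorem \ref{th22}. The constant $1$ is represented by $z_0$, and sums and differences need no gate. For $x,y \in \N$ we have
\[
2^x = G_2(x,1) + 1, \qquad xy = G_1(x+y,1) - G_1(x,1) - G_1(y,1).
\]
Lemma \ref{le41} (a) gives $G_1(v,w) = \sum_{i \geq 1} \max(v - iw,0)$. Hence, when $y \geq 1$,
\[
G_1(x+1,y) - G_1(x,y) = {\rm card} \{ i \geq 1 : iy \leq x \} = \lfloor x/y \rfloor.
\]
For $x,y \in \N$, the number $\chi(x,y) := \lfloor (2x+1)/(x+y+1) \rfloor$ is $1$ if $x \geq y$ and $0$ otherwise. The remaining cases follow from
\[
\max(x-y,0) = x \chi(x,y) - y \chi(x,y), \qquad \lfloor x/y \rfloor = \chi(y,1) \Big\lfloor \frac{x}{y + \chi(0,y)} \Big\rfloor,
\]
the last formula being valid for $y = 0$ too.
\end{proof}

The cones $K_\epsilon$ only bound the output of a gate from below. To force equality in all the gates at once we use the following notion. Given a circuit, we set $t_j := \lfloor v_j(z^*)/w_j(z^*) \rfloor$, $\alpha^*_j := \alpha_{\epsilon(j)}(t_j)$, $\gamma^*_j := \gamma_{\epsilon(j)}(t_j)$, and we define the linear forms
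\[
e_j(z) := z_j - \alpha^*_j v_j(z) + \gamma^*_j w_j(z), \qquad \delta_j(z) := z_j - z^*_j z_0 \qquad (1 \leq j \leq m).
\]
They vanish at $z^*$. Since $e_j$ involves only $z_0,\dots,z_j$, and $z_j$ with the coefficient $1$, the family $(e_1,\dots,e_m)$ is a basis of the space of the linear forms which vanish at $z^*$. If $c_{ji}$ denotes the coefficient of $z_i$ in $\alpha^*_j v_j - \gamma^*_j w_j$, then
\begin{equation}\label{eq41}
\delta_j = e_j + \sum_{1 \leq i < j} c_{ji} \delta_i,
\end{equation}
because both sides vanish at $z^*$ and have the same coefficients on $z_1,\dots,z_m$. We call the circuit \emph{rigid} when
\begin{equation}\label{eq42}
\delta_m = \sum_{j=1}^m \eta^*_j e_j \quad \mbox{with } \eta^*_j > 0 \mbox{ for all } j.
\end{equation}
The numbers $z^*_j$, $\alpha^*_j$, $\gamma^*_j$ and $\eta^*_j$ can be very large. They occur in our proofs, but our constructions never compute them.

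\begin{lemma}\label{le43}
Every circuit of length $m$ can be extended, in polynomial time, to a rigid circuit of length $2m$.
\end{lemma}
\begin{proof}
Let $H \geq 1$ be the largest sum of the absolute values of the coefficients of one of the forms $v_j$, $w_j$, and let $\kappa := 6H$. We append $m$ gates of type $2$, with $w_{m+j} := z_0$ for $1 \leq j \leq m$, and
\[
v_{m+1} := \kappa(z_0 + z_1), \qquad v_{m+j} := z_{m+j-1} + \kappa z_j \quad (2 \leq j \leq m).
\]
Their arguments are nonnegative, so we obtain a circuit. Since $z^*_{m+j} = 2^{t_{m+j}} - 1 \geq t_{m+j}$, an induction gives
\begin{equation}\label{eq43}
t_{m+j} = v_{m+j}(z^*) \geq \kappa (z^*_0 + \dots + z^*_j).
\end{equation}
We set $\tau_1 := \kappa \delta_1$, and $\tau_j := \delta_{m+j-1} + \kappa \delta_j$ for $2 \leq j \leq m$. For the new gates, (\ref{eq41}) reads
\begin{equation}\label{eq44}
\delta_{m+j} = e_{m+j} + \alpha^*_{m+j} \tau_j.
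\end{equation}
In the rest of the proof, the order $\preceq$ and the absolute value of linear forms are taken coordinate by coordinate in the basis $(e_1,\dots,e_{2m})$. We prove by induction on $j \in \{1,\dots,m\}$ that
\begin{equation}\label{eq45}
\vert \delta_i \vert \preceq \tau_j \quad \mbox{for } 1 \leq i \leq j.
\end{equation}
This holds for $j = 1$ since $\delta_1 = e_1$. Let $j \geq 2$, and set $S := H(z^*_0 + \dots + z^*_{j-1}) \geq H$ and $\Gamma := 8^S$. We have $t_j \leq v_j(z^*) \leq S$, and so
\[
\sum_{1 \leq i < j} \vert c_{ji} \vert \leq H(\alpha^*_j + \gamma^*_j) \leq H(S+1)2^S \leq \Gamma.
\]
By (\ref{eq41}) and the induction hypothesis, $\vert \delta_j - e_j \vert \preceq \Gamma \tau_{j-1}$. On the other hand, (\ref{eq43}) and $8^H \geq 6H+1$ give $\alpha^*_{m+j-1} \geq 2^{6S} = \Gamma^2 \geq (\kappa+1)\Gamma$. Using (\ref{eq44}) and $\tau_{j-1} \succeq 0$, we obtain
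\begin{equation}\label{eq46}
\tau_j = e_{m+j-1} + \alpha^*_{m+j-1} \tau_{j-1} + \kappa \delta_j \succeq e_{m+j-1} + \kappa e_j + \Gamma \tau_{j-1}.
\end{equation}
The right-hand side dominates $\tau_{j-1}$, and it dominates $e_j + \Gamma \tau_{j-1} \succeq \vert \delta_j \vert$. This proves (\ref{eq45}).

From $\tau_1 = \kappa e_1$ and (\ref{eq46}) we also get $\tau_m \succeq e_1 + \dots + e_{2m-1}$. By (\ref{eq44}), all the coordinates of $\delta_{2m}$ are then positive.
\end{proof}

\begin{lemma}\label{le44}
From a rigid circuit of length $m$ and an integer linear form $o$ one can compute, in polynomial time, an exponential system with $4m+1$ unknowns and $6m+4$ rows which has the following properties.
\begin{itemize}
\item[(a)] If $o(z^*) = 0$, there is an $\infty$-solution with $z_0 = 1$.
\item[(b)] If $o(z^*) \neq 0$, there is no $\infty$-solution.
\end{itemize}
\end{lemma}
\begin{proof}
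The nonnegative unknowns are $z = (z_0,\dots,z_m)$ and $(\eta_j,\theta_j,\rho_j)$, $1 \leq j \leq m$. We impose
\begin{equation}\label{eq47}
(z_j,v_j(z),w_j(z)) \in K_{\epsilon(j)}, \qquad (\eta_j,\theta_j,\rho_j) \in K'_{\epsilon(j)} \qquad (1 \leq j \leq m),
\end{equation}
\begin{equation}\label{eq48}
\sum_{j=1}^m \big( \eta_j \zeta_j - \theta_j v_j(\zeta) + \rho_j w_j(\zeta) \big) = z_0 \zeta_m - z_m \zeta_0 \quad \mbox{for all } \zeta \in \R^{m+1},
\end{equation}
and $o(z) = 0$. For each $j$, (\ref{eq47}) consists of four rows: the signs of $v_j(z)$ and $w_j(z)$, and the two families of inequalities which define the cones, multiplied by $2$ to clear denominators. Identifying the coefficients of $\zeta_0,\dots,\zeta_m$ turns (\ref{eq48}) into $m+1$ homogeneous linear equations in the unknowns. Each equation counts for two rows. So we have an exponential system with $4m + 2(m+2)$ rows, whose coefficients are read directly from the circuit and from $o$.

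Assume that $o(z^*) = 0$. We take $z := z^*$ and $(\eta_j,\theta_j,\rho_j) := \eta^*_j\, (1,\alpha^*_j,\gamma^*_j)$. Then (\ref{eq47}) follows from Lemma \ref{le41} (a) and (b), and (\ref{eq48}) is (\ref{eq42}). This proves (a).

Now consider any $\infty$-solution. We take $\zeta = z^*$ in (\ref{eq48}) and use (\ref{eq42}):
\begin{equation}\label{eq49}
\sum_{j=1}^m \big( \eta_j z^*_j - \theta_j v_j(z^*) + \rho_j w_j(z^*) \big) = - \delta_m(z) = - \sum_{j=1}^m \eta^*_j e_j(z).
\end{equation}
Each term on the left is nonnegative by Lemma \ref{le41} (c), and each $e_j(z)$ is nonnegative by the definition of $K_{\epsilon(j)}$. Since all the $\eta^*_j$ are positive, all these numbers vanish. From $e_1(z) = \dots = e_m(z) = 0$ we deduce $z = z_0 z^*$.

Suppose that $z_0 = 0$. Then $z = 0$, and the right-hand side of (\ref{eq48}) is identically zero. As the solution is nonzero, there is a largest $j$ such that $(\eta_j,\theta_j,\rho_j) \neq 0$. The coefficient of $\zeta_j$ in (\ref{eq48}) gives $\eta_j = 0$. The definition of $K'_{\epsilon(j)}$ then gives $\theta_j t \leq \rho_j$ for all $t$, so $\theta_j = 0$. Since the $j$-th term on the left of (\ref{eq49}) vanishes and $w_j(z^*) \geq 1$, we get $\rho_j = 0$, which is a contradiction.

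Hence $z_0 > 0$, and $o(z) = 0$ implies $o(z^*) = 0$. This proves (b).
\end{proof}

\begin{theorem}\label{th45}
There are an absolute constant $c_0$ and a polynomial-time algorithm which, given a deterministic Turing machine $\mathcal{M}$, a word $x$, an integer $k \geq 1$ in unary and an integer $\nu \geq 1$ in binary, produces a model problem of dimension $n \leq 52k + c_0$ with the following properties.
\begin{itemize}
\item[(i)] If $\mathcal{M}$ accepts $x$ within $\exp_k(\nu)$ steps, then $(C_\infty)$ holds with $\lambda_0 = 1$, and the null process solves $(P^1_i)$, $(P^2_i)$ and $(P^3_i)$.
\item[(ii)] Otherwise $(C_\infty)$ fails, and the null process solves none of these problems.
\end{itemize}
\end{theorem}
\begin{proof}
We code the pairs $(\mathcal{M},x)$ by integers $y$ in a standard way, with polynomial binary length. Let $\Phi(y,T) := 0$ if $y$ codes a pair such that $\mathcal{M}$ accepts $x$ within $T$ steps, and $\Phi(y,T) := 1$ otherwise. A direct simulation shows that the function $\Phi$ is elementary.

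We start with $k$ gates of type $2$, with $w_j := z_0$, $v_1 := \nu z_0$, and $v_j := z_{j-1} + z_0$ for $2 \leq j \leq k$. Then $z_k + z_0$ represents $\exp_k(\nu)$, and $y z_0$ represents the code $y$ of the given pair. Lemma \ref{le42} provides a circuit of length $k + c_\Phi$ and a form $o$ which represents $\Phi(y,\exp_k(\nu))$. All their coefficients are $O(y + \nu)$. Lemma \ref{le43} extends this circuit to a rigid circuit of length $m = 2(k + c_\Phi)$, in which $o$ represents the same number.

We apply Lemma \ref{le44} and then Lemma \ref{le31}. The result is a model problem of dimension
\[
5(4m+1) + 6m + 4 = 52k + 52c_\Phi + 9,
\]
and every step takes polynomial time. Assertion (i) follows from Lemma \ref{le44} (a) and Lemma \ref{le31} (a) and (c). Assertion (ii) follows from Lemma \ref{le44} (b), Lemma \ref{le31} (a) and Theorem \ref{th21}.
\end{proof}

Since optimality and $(C_\infty)$ coincide on these problems, the lower bound passes to every condition which lies between them.

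\begin{corollary}\label{co46}
Let $\mathcal{T}$ be a property of model problems which fulfils the following two assumptions.
\begin{itemize}
\item[(i)] $\mathcal{T}$ holds whenever the null process solves $(P^1_i)$, $(P^2_i)$ and $(P^3_i)$.
\item[(ii)] $\mathcal{T}$ implies $(C_\infty)$.
\end{itemize}
Then deciding $\mathcal{T}$ is {\sc Tower}-hard. For each $k \geq 1$ it is $k$-{\sc Exptime}-hard already in dimension at most $52k + c_0$. There is no $k$ such that $\mathcal{T}$ can be decided in time $\exp_k(L)$ on all the model problems.
\end{corollary}
\begin{proof}
The problem produced by Theorem \ref{th45} has the property $\mathcal{T}$ if and only if $\mathcal{M}$ accepts $x$ within $\exp_k(\nu)$ steps. If $\mathcal{M}$ runs in time $\exp_{g(\vert x \vert)}(1)$ with $g \geq 1$ elementary, we take $k = g(\vert x \vert)$ and $\nu = 1$; this is an elementary reduction. If $\mathcal{M}$ runs in time $\exp_k(P(\vert x \vert))$ with $k$ fixed, we take $\nu = P(\vert x \vert)$; this is a polynomial-time reduction. Finally, an algorithm running in time $\exp_k(L)$ would put $(k+1)$-{\sc Exptime} inside $k$-{\sc Exptime}, contrary to the time hierarchy theorem.
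\end{proof}

The corollary applies to $(C_\infty)$ itself and to optimality in each of the three senses. It also applies to any valid strengthening of Theorem \ref{th21}, for instance by a transversality condition or by a second-order condition.

\begin{remark}\label{re47}
The conditions $(C_h)$ of a model problem, and so the lower bounds on their verification, also arise in two other settings.

(a) \emph{Equations with constrained controls.} Write (Di) as $x_{t+1} = f_t(x_t,u_t) - u'_t$ with an additional control $u'_t \geq 0$, in the manner of Theorem 4.8 of \cite{BN}. The weak maximum condition with respect to $u'_t$ is $p_{t+1} \geq 0$.

(b) \emph{Autonomous problems.} Add a scalar state $\xi$ and a scalar control $u'$, and take
\[
f(x,\xi,u,u') := (Ax + \xi B_0 u,\ \xi + u'), \qquad \phi_t(x,\xi,u,u') := \beta^t (\xi\, b_0 u - \Vert x \Vert^2).
\]
Consider the process with $\hat{\xi}_0 = 1$, $\hat{u}'_0 = -1$ and all its other components equal to zero. The weak maximum condition with respect to $u'$ makes the adjoint variable of $\xi$ vanish, and the remaining conditions are those of (\ref{eq21}).
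\end{remark}

\section{Upper bounds}
Let $\D$ be an arbitrary datum. We set $N := n+1$, $q := (\lambda_0,p_1) \in \R^{N*}$, and
\[
M := \begin{pmatrix} \beta & -\beta a A^{-1} \\ 0 & A^{-1} \end{pmatrix}.
\]
Then (AE) says that $(\lambda_0 \beta^t, p_{t+1}) = qM^t$. Let $W$ be the subspace of $\R^{N*}$ defined by
\[
q \begin{pmatrix} b_0 \\ B_0 \end{pmatrix} = 0, \qquad q M^t \begin{pmatrix} b \\ B \end{pmatrix} = 0 \quad (1 \leq t \leq N).
\]
By the Cayley-Hamilton theorem, the last equations then hold for all $t \geq 1$. Therefore, for $N \leq h \leq \infty$,
\begin{equation}\label{eq51}
(C_h) \iff \mbox{there is } q \in W \setminus \{0\} \mbox{ such that } qM^t \geq 0 \mbox{ for } 0 \leq t \leq h.
\end{equation}

\begin{proposition}\label{pr51}
Delete the inequalities $p_{t+1} \geq 0$ from $(C_h)$, as in the principle for {\rm (De)} with interior controls. The resulting conditions for $h = n+1$ and for $h = \infty$ are equivalent, and they can be decided in polynomial time.
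\end{proposition}
\begin{proof}
Since $q$ can be replaced by $-q$, both conditions mean that $W \neq \{0\}$. This is decided by Gaussian elimination.
\end{proof}

To treat the inequalities we use the classical Newton-Putzer expansion of the powers of a matrix, with an estimate of its coefficients.

\begin{lemma}\label{le52}
Let $E$ be a real $N \times N$ matrix with eigenvalues $0 < \mu_1 \leq \dots \leq \mu_N$, repeated according to their multiplicities. Let $E_0 := I$ and $E_k := (E - \mu_1 I) \cdots (E - \mu_k I)$. Then $E^t = \sum_{k=0}^{N-1} r_k(t) E_k$, where the numbers $r_k(t)$ are positive for $t \geq N$ and satisfy
\[
r_k(t) \geq \frac{t-N}{N \mu_N}\, r_{k-1}(t) \qquad (t \geq N,\ 1 \leq k < N).
\]
\end{lemma}
\begin{proof}
Let $S_l$ denote the sum of all the monomials of degree $l$ in its arguments, with $S_l := 0$ for $l < 0$. We set $r_k(t) := S_{t-k}(\mu_1,\dots,\mu_{k+1})$ and $r_{-1} := 0$. The expansion follows by induction on $t$ from the relations
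\[
E E_k = \mu_{k+1} E_k + E_{k+1}, \qquad E_N = 0, \qquad r_k(t+1) = \mu_{k+1} r_k(t) + r_{k-1}(t).
\]
Differentiating the generating series $\prod_{i \leq k} (1 - \mu_i X)^{-1}$, we obtain for $i \leq k$
\[
\partial_i S_l(\mu_1,\dots,\mu_k) = S_{l-1}(\mu_1,\dots,\mu_k,\mu_i) \leq S_{l-1}(\mu_1,\dots,\mu_{k+1}).
\]
With $l = t-k+1$, Euler's identity for homogeneous polynomials now gives $l\, r_{k-1}(t) \leq k \mu_N r_k(t)$. This implies the stated inequality.
\end{proof}

\begin{theorem}\label{th53}
There is an absolute integer constant $c$ with the following property. Let $\D$ be a datum of dimension $n$ and size $L$ such that all the eigenvalues of $A$ are real. If $(C_h)$ holds for $h = \exp_{n+2}(L^c)$, then $(C_\infty)$ holds.
\end{theorem}
\begin{proof}
Let $M'$ be the product of $M$ by the least common denominator of its entries, and let $E := (M')^2$. The matrix $M$ is invertible and has real eigenvalues, so the integer matrix $E$ has positive eigenvalues. We use the notation of Lemma \ref{le52}. Let $y_1,\dots,y_{2N}$ be the columns of $I$ and of $M'$. We call a nonzero $q$ \emph{$h$-good} when $qE^t y_j \geq 0$ for all $j$ and all $0 \leq t \leq h$. In particular a good vector is nonnegative. By (\ref{eq51}), for $N \leq h \leq \infty$, the condition $(C_{2h+1})$ means that $W$ contains an $h$-good vector.

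We write the equations of $W$ with integer coefficients. Let $R$ be a power of $2$ which is at least $N$, at least the absolute values of these coefficients, and at least $2 \Vert E \Vert_\infty \max_j \Vert y_j \Vert_\infty$, where $\Vert E \Vert_\infty$ is the operator norm for the maximum norm. We can take $\log_2 R$ bounded by a polynomial in $L$. We set
\[
\Lambda := 8N \cdot N! \cdot \log_2 R, \qquad h_0 := N, \qquad h_m := 2^{\Lambda h_{m-1}} \quad (m \geq 1).
\]
Let $\ell_{jk}(q) := qE_k y_j$ for $0 \leq k < N$, so that
\begin{equation}\label{eq52}
qE^t y_j = \sum_{k=0}^{N-1} r_k(t)\, \ell_{jk}(q).
\end{equation}
We call a subspace \emph{special} when it is the intersection of $W$ with the kernels of some, possibly none, of the forms $\ell_{jk}$. We prove the following assertion by induction on $m$.
\begin{equation}\label{eq53}
\begin{array}{l}
\mbox{A special subspace of dimension at most $m$ which contains}\\
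\mbox{an $h_m$-good vector contains an $\infty$-good vector.}
\end{array}
\end{equation}
For $m = 0$ there is nothing to prove. Let $m \geq 1$ and $h := h_{m-1}$. Let $V$ be a special subspace of dimension at most $m$, and let $q \in V$ be $h_m$-good, with the sum of its coordinates equal to $1$. The $h$-good vectors of $V$ whose coordinates have sum $1$ form a polytope $\Pi$, which contains $q$ and lies in the unit simplex.

Fix $j$. If all the $\ell_{jk}$ vanish on $V$, then $qE^t y_j = 0$ for all $t$. Otherwise let $k$ be the largest index such that $\ell_{jk}$ is not identically zero on $V$. If $\ell_{jk}$ has a zero in $\Pi$, the induction hypothesis applies to $V \cap \ker \ell_{jk}$, and (\ref{eq53}) is proven. So we may assume that $\ell_{jk}$ has no zero in $\Pi$.
\vskip1mm
We first bound $\vert \ell_{jk}(q) \vert$ from below. The form $\ell_{jk}$ has a constant sign on $\Pi$, so the minimum of $\vert \ell_{jk} \vert$ on $\Pi$ is attained at a vertex. This vertex is determined by the normalization and by $N-1$ independent homogeneous equations, chosen among the equations of $V$ and the equations $q' E^t y_{j'} = 0$ with $t \leq h$. By Cramer's rule, the value of $\ell_{jk}$ at this vertex is a quotient $\Delta'/\Delta$ of two nonzero determinants of order $N$. They are formed with these $N-1$ equations and, respectively, with $\ell_{jk}$ and with $(1,\dots,1)$.

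The entries of these determinants are algebraic integers of the field $\Q(\mu_1,\dots,\mu_N)$, whose degree is at most $N!$. The conjugates of the $\mu_i$ are eigenvalues of $E$, and $h \geq N$. So, by the choice of $R$, all the conjugates of the entries have modulus at most $R^h$. The conjugates of $\Delta$ and $\Delta'$ then have modulus at most $N!\, R^{hN} \leq R^{2hN}$. Since the norm of $\Delta'$ is a nonzero integer, we have $\vert \Delta' \vert \geq R^{-2hN(N!-1)}$. Setting $Y := hN \cdot N!$, we obtain
\begin{equation}\label{eq54}
\vert \ell_{jk}(q) \vert \geq R^{-2Y}.
\end{equation}

Now let $t \geq h_m = R^{8Y}$. Since $2 \leq N \leq R$ and $\mu_N \leq R$, we have $(t-N)/(N\mu_N) \geq R^{8Y-3}$. We also have $\vert \ell_{ji}(q) \vert \leq R^h$ for all $i$. Lemma \ref{le52} and (\ref{eq54}) therefore give
\[
\sum_{i<k} r_i(t) \vert \ell_{ji}(q) \vert \leq R^{h+4-8Y} r_k(t) < r_k(t) \vert \ell_{jk}(q) \vert,
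\]
because $h + 4 < 6Y$. The terms of (\ref{eq52}) of index larger than $k$ vanish. So $qE^t y_j$ has the sign of $\ell_{jk}(q)$ for all $t \geq h_m$. It is nonnegative for $t \leq h_m$, in particular for $t = h_m$, and hence for all $t$. Since this applies to every $j$, the vector $q$ is $\infty$-good, and (\ref{eq53}) is proven.
\vskip1mm
Taking $V = W$ and $m = N$, we see that $(C_{2h_N+1})$ implies $(C_\infty)$. Finally $2\Lambda \leq 2^\Lambda$ gives $2\Lambda h_m \leq 2^{2\Lambda h_{m-1}}$, and so
\[
2h_N + 1 \leq 2\Lambda h_N \leq \exp_N(2\Lambda N) \leq \exp_{n+2}(L^c)
\]
for a suitable absolute constant $c$.
\end{proof}

\begin{corollary}\label{co54}
Consider the data for which $A$ has only real eigenvalues.
\begin{itemize}
\item[(a)] Deciding $(C_\infty)$ is {\sc Tower}-complete. In a fixed dimension $n$ this problem belongs to $(n+2)$-{\sc Exptime}.
\item[(b)] For $n \geq 6$, let $\mathcal{H}(n)$ be the largest critical horizon among those of these data which violate $(C_\infty)$, have dimension at most $n$, have $d \leq n$, and have entries in $\{-8,\dots,8\}$. Then, for an absolute constant $c'$,
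\[
\exp_{\lfloor n/6 \rfloor - 1}(1) < \mathcal{H}(n) \leq \exp_{n+2}(n^{c'}).
\]
\end{itemize}
\end{corollary}
\begin{proof}
For finite $h$, we can replace (NN) by the condition that the coordinates of $(\lambda_0,p_1)$ have sum $1$. Then $(C_h)$ is the feasibility of a rational linear program, which can be decided in time polynomial in $L$ and $h$. So (a) follows from Theorem \ref{th53} and Corollary \ref{co46}. The data in (b) have size $O(n^2)$, and (b) follows from Theorems \ref{th32} and \ref{th53}.
\end{proof}

\begin{remark}\label{re55}
The exceptional instant $t = 0$ is needed for the hardness of $(C_\infty)$, as the eigenvector argument of \cite{Ti} shows. If $B_0 = B$ and $b_0 = b$, the vectors $q$ allowed by $(C_\infty)$ form, together with $0$, a closed convex cone of nonnegative vectors which is invariant under $M$. When this cone is not $\{0\}$, Brouwer's theorem provides an eigenvector in it. Hence $(C_\infty)$ holds if and only if $W$ contains a nonzero $q \geq 0$ such that $qM = \mu q$ for some $\mu > 0$. This is an existential sentence over the reals, which can be decided in elementary time.
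\end{remark}

\end{document}
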